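\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mj}{\mathcal{J}}

\title{Convergence via One-Coordinate Comparison:\\ A Short Proof for PALM in the Empirical Bayes Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

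\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Li, Dong and Zeng for proximal alternating linearized minimization (PALM) in the empirical Bayes framework (EBF) with a convex or concave hyperprior. One iteration lowers the cost by at least as much as any one of its scalar subproblems predicts at any trial point. Both descent and stationarity follow from this inequality. The proof needs no auxiliary minimization problem, no formula for the gradient and no optimality equations for the iterates, and it treats both kinds of hyperprior at once. It also covers the thresholding step of the algorithm. Two small examples show that the qualifications in our statement cannot be removed.
\end{abstract}

\section{Introduction}
Many linear inverse problems can be solved from few noisy measurements because the unknown is sparse. Sparse Bayesian learning (SBL) \cite{tipping} gives each component its own prior variance and fits these variances to the data through the marginal likelihood. The empirical Bayes framework (EBF) adds a hyperprior on the variances. In both cases one has to minimize a nonconvex function over the nonnegative orthant, and the sparse solutions lie on its boundary.

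Most solvers minimize a sequence of upper bounds. In \cite{wipf07,wipf09} Wipf and Nagarajan constructed such bounds for SBL, and unified accounts were given in \cite{hashemi,yu}. In \cite{zhou} Zhou et al.\ derived the same kind of separable bound for variance components models from matrix convexity. A general convergence theory for upper-bound minimization is due to Razaviyayn et al.\ \cite{rhl}. More recently, Ollila et al.\ \cite{ollila} analyzed different, damped iterations for SBL, whose limit points satisfy all the Karush--Kuhn--Tucker (KKT) conditions.

For EBF, Li, Dong and Zeng \cite{ldz} proposed a variant of proximal alternating linearized minimization (PALM) \cite{bolte}. Their main convergence result \cite[Theorem~4.2]{ldz} covers convex and concave hyperpriors, and we know of no proof other than theirs. It first writes the data term as the minimum of an extended-valued auxiliary function, a representation established in \cite{yu} by two applications of the Woodbury identity. After deriving descent and boundedness, it shows that successive differences of the iterates vanish. It then passes to the limit in the optimality equations of the subproblems, one for each kind of hyperprior, and matches the outcome with a separately computed gradient.

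In this work, we replace the auxiliary problem by the completion of a square, and we remove the last three steps: the vanishing differences, the optimality equations and the gradient computation. The key observation is that a PALM step, which updates all coordinates simultaneously, gains at least as much as the upper bound promises for a move in any single coordinate. To test stationarity in one coordinate, we may therefore discard all the others, including those that approach the boundary, and we never need to locate the next iterate.

The ingredients have precedents. The upper bound itself is that of \cite{wipf07,wipf09,zhou,ldz}, and only its direct verification is given here. Taking limits against a fixed trial point, and using that a tight upper bound is tangent, are ideas from \cite{rhl}; the closest argument is the one for the maximum improvement rule in \cite[Theorem~3]{rhl}. The theorems of \cite{rhl} cannot simply be quoted, however. They require a surrogate that is continuous and tangent on the whole feasible set. This fails here on the boundary, and so does their conclusion (Example~\ref{ex:sign}). Our proof invokes no result from the cited papers.

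Section~\ref{sec:ebf} fixes the model and the notation. Section~\ref{sec:alg} states the algorithm and proves the theorem. Section~\ref{sec:ex} examines the limits of the statement, and Section~\ref{sec:con} concludes.

\section{Empirical Bayes framework}\label{sec:ebf}
Let $\by=\mathbf{F}\bx+\boldsymbol{\epsilon}$, where $\mathbf{F}=[\ff_1,\dots,\ff_n]\in\mathbb{R}^{m\times n}$ and $\boldsymbol{\epsilon}\sim\mathcal{N}(0,\sigma^{-1}\mathbf{I}_m)$ with $\sigma>0$. The unknown has the prior $\mathcal{N}(0,\operatorname{diag}(\bgamma))$, and $\bgamma\in\mathbb{R}^n_+$ has a hyperprior proportional to $\prod_i\exp(-\mh(\gamma_i))$. Given $\bgamma$, the data have the positive definite covariance
\[
\mS(\bgamma)=\sigma^{-1}\mathbf{I}_m+\sum_{i=1}^n\gamma_i\ff_i\ff_i^\top ,
\]
and EBF estimates $\bgamma$ by solving
\begin{equation}\label{eq:J}
\min_{\bgamma\in\mathbb{R}^n_+}\ \mj(\bgamma)=\frac12\by^\top\mS(\bgamma)^{-1}\by+\frac12\log\det\mS(\bgamma)+\sum_{i=1}^n\mh(\gamma_i).
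\end{equation}
Throughout, every column $\ff_i$ is nonzero, and $\mh$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. This is the setting of \cite{ldz}, where $\mh'$ and the coercivity of $\log\det\mS$ are used. We write
\[
\mu_i(\bgamma)=\gamma_i\,\ff_i^\top\mS(\bgamma)^{-1}\by,\qquad q_i(\bgamma)=\ff_i^\top\mS(\bgamma)^{-1}\ff_i .
\]
These functions and the first two terms of $\mj$ are smooth on $\mathbb{R}^n_+$. The vector $\bmu(\bgamma)$ is the posterior mean of $\bx$.

\section{Numerical algorithm}\label{sec:alg}
In this section, we recall the algorithm of \cite{ldz}, bound the change of the cost, and deduce the convergence theorem.

\subsection{Proximal alternating linearized minimization}
Fix $\tau>0$, and let $\mh$ be convex or concave. PALM keeps a convex $\mh$ and linearizes a concave one. Accordingly, for $t\ge0$ and $s>0$ put
\[
h(t,s)=\begin{cases}\mh(t)-\mh(s),&\text{if $\mh$ is convex},\\ \mh'(s)(t-s),&\text{if $\mh$ is concave}.\end{cases}
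\]
In both cases
\begin{equation}\label{eq:h}
\mh(t)-\mh(s)\le h(t,s),\qquad h(s,s)=0,
\end{equation}
and $h$ is continuous, since a differentiable concave function has a continuous derivative. We will not distinguish the two cases again.

For $\gamma_i>0$, the objective of the $i$-th scalar subproblem is
\begin{equation}\label{eq:phi}
\varphi_i(t,\bgamma)=\frac{\mu_i(\bgamma)^2}{2t}-\frac{\mu_i(\bgamma)^2}{2\gamma_i}+\frac{q_i(\bgamma)}{2}(t-\gamma_i)+h(t,\gamma_i)+\frac\tau2(t-\gamma_i)^2 .
\end{equation}
This is the objective in \cite[Section~4.2]{ldz}, shifted by a constant so that $\varphi_i(\gamma_i,\bgamma)=0$. At $t=0$ we read $c^2/0$ as $+\infty$ for $c\neq0$ and as $0$ for $c=0$. Then $\varphi_i(\cdot,\bgamma)$ is lower semicontinuous and strongly convex on $[0,\infty)$, so it has a unique minimizer there. This is also the minimizer over $(0,\infty)$ whenever the latter exists. Algorithm~\ref{alg} is \cite[Algorithm~4.1]{ldz} without its stopping test.

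\begin{algorithm}[ht]
\caption{PALM for \eqref{eq:J}, with threshold $\omega\ge0$.}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE $\bx^{(k+1)}=\bmu(\bgamma^{(k)})$
\STATE for each $i$, set $\gamma_i^{(k+1)}=\arg\min_{t\ge0}\varphi_i(t,\bgamma^{(k)})$ if $\gamma_i^{(k)}>0$, and $\gamma_i^{(k+1)}=0$ otherwise
\STATE replace by $0$ every entry of $\bgamma^{(k+1)}$ that is smaller than $\omega$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call step $k$ \emph{regular} if line 4 changes nothing. For $\omega=0$ all steps are regular. For $\omega>0$ all but at most $n$ are, because any other step creates a new zero entry, which line 3 then keeps at zero.

\subsection{Bounding the change of the cost}
\begin{proposition}\label{prop}
Let $\ba,\bb\in\mathbb{R}^n_+$ and $I=\{i:a_i>0\}$, and suppose that $b_i=0$ for $i\notin I$. Then
\[
\mj(\bb)-\mj(\ba)+\frac\tau2\|\bb-\ba\|^2\le\sum_{i\in I}\varphi_i(b_i,\ba).
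\]
\end{proposition}

\begin{proof}
Define $\bu,\bv$ by $\by=\mS(\ba)\bu=\mS(\bb)\bv$. Put $r_i=\ff_i^\top\bv$ and $\mu_i=\mu_i(\ba)=a_i\ff_i^\top\bu$. Since $2\mu_ir_i-b_ir_i^2\le\mu_i^2/b_i$, also for $b_i=0$, we have
\begin{align*}
\by^\top\bv-\by^\top\bu&=2\bv^\top\mS(\ba)\bu-\bv^\top\mS(\bb)\bv-\bu^\top\mS(\ba)\bu\\
&=-\frac{\|\bu-\bv\|^2}{\sigma}+\sum_{i\in I}\Big(2\mu_ir_i-b_ir_i^2-\frac{\mu_i^2}{a_i}\Big)
\le\sum_{i\in I}\Big(\frac{\mu_i^2}{b_i}-\frac{\mu_i^2}{a_i}\Big).
\end{align*}
The eigenvalues $\lambda$ of $\mS(\ba)^{-1}\mS(\bb)$ are positive, and $\log\lambda\le\lambda-1$ gives
\[
\log\det\mS(\bb)-\log\det\mS(\ba)\le\operatorname{Tr}\big(\mS(\ba)^{-1}(\mS(\bb)-\mS(\ba))\big)=\sum_{i\in I}q_i(\ba)(b_i-a_i).
\]
Add half of each of these inequalities to \eqref{eq:h}, summed over $(t,s)=(b_i,a_i)$ for $i\in I$, and add $\frac\tau2\|\bb-\ba\|^2$ to both sides.
\end{proof}

\subsection{Convergence analysis}
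\begin{theorem}[{cf.\ \cite[Theorem~4.2]{ldz}}]\label{thm}
Suppose that $\tau>0$, $\omega\ge0$, and that $\mh\ge0$ is convex or concave. For any $\bgamma^{(0)}\in\mathbb{R}^n_{++}$, the iterates of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}[(I)]
\item The values $\mj(\bgamma^{(k)})$ converge, and every regular step satisfies
\begin{equation}\label{eq:descent}
\mj(\bgamma^{(k+1)})\le\mj(\bgamma^{(k)})-\frac\tau2\|\bgamma^{(k+1)}-\bgamma^{(k)}\|^2 .
\end{equation}
Thus it strictly decreases $\mj$, unless $\bgamma^{(k)}$ is already a fixed point of the iteration.
\item The sequence $\{(\bx^{(k)},\bgamma^{(k)})\}_{k\geq1}$ is bounded, and hence has a convergent subsequence.
\item Every accumulation point $\bgamma^\star$ of $\{\bgamma^{(k)}\}$ satisfies, for each $i$, either $\gamma_i^\star=0$ or $\frac{\partial\mj}{\partial\gamma_i}(\bgamma^\star)=0$.
\end{enumerate}
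\end{theorem}

\begin{proof}
At a regular step, Proposition~\ref{prop} reads
\begin{equation}\label{eq:key}
\mj(\bgamma^{(k+1)})-\mj(\bgamma^{(k)})+\frac\tau2\|\bgamma^{(k+1)}-\bgamma^{(k)}\|^2\le\sum_{j:\,\gamma_j^{(k)}>0}\ \min_{t\ge0}\varphi_j(t,\bgamma^{(k)}).
\end{equation}
Each summand is at most $\varphi_j(\gamma_j^{(k)},\bgamma^{(k)})=0$.

Proof of (I) and (II). Dropping all summands gives \eqref{eq:descent}, so $\mj(\bgamma^{(k)})$ is eventually nonincreasing. A positive semidefinite $\mathbf{A}$ satisfies $\det(\mathbf{I}_m+\mathbf{A})\ge1+\operatorname{Tr}\mathbf{A}$, as one sees by expanding the product of the eigenvalues. Hence
\[
2\mj(\bgamma)\ge\log\det\mS(\bgamma)\ge\log\Big(1+\sigma\sum_{i=1}^n\gamma_i\|\ff_i\|^2\Big)-m\log\sigma .
\]
It follows that $\mj(\bgamma^{(k)})$ converges and that $\bgamma^{(k)}$ is bounded. By continuity of $\bmu$, so is $\bx^{(k+1)}=\bmu(\bgamma^{(k)})$.

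Proof of (III). Let $\bgamma^{(k)}\to\bgamma^\star$ along a subsequence, let $\gamma_i^\star>0$, and fix $t>0$. For large $k$ in the subsequence, step $k$ is regular and $\gamma_i^{(k)}>0$. Dropping all summands in \eqref{eq:key} except the $i$-th gives
\[
\mj(\bgamma^{(k+1)})-\mj(\bgamma^{(k)})\le\varphi_i(t,\bgamma^{(k)}).
\]
The left side tends to $0$ by (I), and the right side tends to $\varphi_i(t,\bgamma^\star)$. This proves the first of the inequalities
\[
\varphi_i(t,\bgamma^\star)\ge0,\qquad
\varphi_i(t,\bgamma^\star)-\big[\mj\big(\bgamma^\star+(t-\gamma_i^\star)\mathbf{e}_i\big)-\mj(\bgamma^\star)\big]\ge0\qquad(t>0),
\]
where $\mathbf{e}_i$ is the $i$-th unit vector. The second follows from Proposition~\ref{prop} with $\ba=\bgamma^\star$. Both left sides are differentiable in $t$ and vanish at $t=\gamma_i^\star$, so both have derivative zero there. Subtracting the two derivatives gives $\frac{\partial\mj}{\partial\gamma_i}(\bgamma^\star)=0$.
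\end{proof}

\begin{remark}\label{rem:compare}
The proof in \cite{ldz} takes $\bgamma^{(k+1)}$ to be the exact minimizer of the subproblem, so it concerns runs in which every step is regular. For such runs Theorem~\ref{thm} gives all three assertions of \cite[Theorem~4.2]{ldz}, with strict decrease understood to last until a fixed point is reached. The alternative in (III) is the definition of a KKT point used in that theorem. Section~\ref{sec:ex} shows that the exceptions in (I) do occur, and that the sign condition $\partial\mj/\partial\gamma_i\ge0$ at zero entries cannot be added to (III).
\end{remark}

\begin{remark}\label{rem:ext}
Convergence for other nonconvex hyperpriors is left open in \cite{ldz}. The proof above covers one class of them. Suppose that $\mh\geq0$ is linearized and that $\mh(t)-\rho t^2/2$ is concave for some $0\le\rho<\tau$. Then the inequality in \eqref{eq:h} holds with $\frac\rho2(t-s)^2$ added on the right. Hence Proposition~\ref{prop} holds with $\tau-\rho$ on its left side, and Theorem~\ref{thm} follows with $\tau-\rho$ in \eqref{eq:descent}. An example is the half-Student's $t$ hyperprior $\mh(t)=\frac{\nu+1}{2}\log\big(1+t^2/(\nu\beta^2)\big)$, with $\rho=(\nu+1)/(\nu\beta^2)$.
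\end{remark}

\section{Influence of the threshold and the boundary}\label{sec:ex}
In this section, we justify the last sentence of Remark~\ref{rem:compare}. Nothing here is needed for the proof. Both examples use $\sigma=1$ and $\mh=0$.

\begin{example}\textbf{Fixed points and thresholding.}\label{ex:thr}
Let $m=n=1$, $\mathbf{F}=1$, $y=2$ and $\gamma^{(0)}=a>0$. Then
\[
\mj'(\gamma)=\frac{\gamma-3}{2(1+\gamma)^2},\qquad
\frac{\partial\varphi_1}{\partial t}(t,a)=-\frac{2a^2}{(1+a)^2t^2}+\frac1{2(1+a)}+\tau(t-a).
\]
If $a=3$ and $\omega\le3$, the sequence is constant, so $\mj$ does not strictly decrease. Now let $\omega>0$ and $a<\min\{3,\omega/2\}$. Since $\partial\varphi_1/\partial t>0$ at $t=2a$, the minimizer is smaller than $2a<\omega$. Hence $\gamma^{(k)}=0$ for all $k\ge1$. The first step increases $\mj$, and at the limit $\mj'(0)=-3/2<0$.
\end{example}

\begin{example}\textbf{Failure of the sign condition without thresholding.}\label{ex:sign}
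Spurious boundary fixed points are familiar for multiplicative updates; see, e.g., \cite{ollila}. PALM can be trapped on the boundary even from a positive start with $\omega=0$. Take $\tau=1/5$ and
\[
\ff_1=(1,0)^\top,\quad\ff_2=(1,1)^\top,\quad\by=(4,8)^\top,\quad\bgamma^{(0)}=(1,1)^\top .
\]
Then $\mS(\bgamma^{(0)})^{-1}\by=(0,4)^\top$, so $\mu_1=0$, $q_1=2/5$ and $\varphi_1(t,\bgamma^{(0)})=(t^2-1)/10$. Hence $\gamma_1^{(k)}=0$ for all $k\ge1$. On this face,
\[
\mj(0,s)=40-\frac{72s}{1+2s}+\frac12\log(1+2s),
\]
so by (III) every accumulation point $\bgamma^\star$ is $(0,0)$ or $(0,71/2)$. At these points $p=\ff_1^\top\mS(\bgamma^\star)^{-1}\by$ equals $4$ and $-23/12$, respectively, while $q_1(\bgamma^\star)\le1$. In either case $\frac{\partial\mj}{\partial\gamma_1}(\bgamma^\star)=\frac12\big(q_1(\bgamma^\star)-p^2\big)<0$.
\end{example}

\section{Conclusions}\label{sec:con}
This work derived the convergence theorem of \cite{ldz} from the single inequality \eqref{eq:key}. Discarding all of its summands gives descent, and keeping one gives stationarity in that coordinate. The same argument covers thresholding and, for a large enough proximal parameter, hyperpriors whose curvature is bounded above. We have not addressed convergence of the whole sequence, or modifications of the algorithm that reactivate zero entries in order to enforce the sign condition.

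\end{document}
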